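# Concentration of Measure in Closure Systems of Bounded Radon Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed set separation replaces the Euclidean feature space of support vector machines with an abstract closure system, whose capacity is measured by its Radon number. We ask whether the dimension-free capacity of large margin half-spaces can be realized in this way. The answer is negative, because of a concentration phenomenon that holds in every closure system of finite Radon number. Consider an arbitrary map from the unit sphere of $\mathbb R^n$ to a closure system of Radon number at most $r$. We prove that if $n\ge Cr^8t^{-2}\ln^2(6/t)$, then the closures of the images of $m$ caps of radius $t\le\sqrt2$, rotated together at random, have a common element with probability at least $1-m^re^{-ct^2n}$. Here $c$ and $C$ are absolute constants. If $n$ is larger by a further factor $r^{\log_2r}$, a single element lies in the closures of the images of almost all such caps. No topology, metric, or separation axiom is assumed on the closure system. It follows that for every fixed margin below $1$, separating all large margin half-spaces of the sphere without error by disjoint closed sets requires Radon number $\Omega(n^{1/8})$, whatever the feature map. We also obtain a Dvoretzky-type theorem and a Borsuk–Ulam-type characterization of the closure systems of finite Radon number.

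**Keywords:** closure systems · Radon number · large margin separations · concentration of measure

## 1 Introduction

*Closure systems* allow one to speak about convex hulls and separation in domains without linear structure, such as graphs and lattices. Seiffarth, Horváth, and Wrobel [19] proposed to classify data in these domains by *disjoint closed sets*. To control overfitting, they later equipped closure systems with monotone linkage functions and gave an algorithm for *maximum margin* separation [20], modeled on *support vector machines* (SVM) [5]. They point out that their method adapts the idea of SVM without generalizing it. This raises the question whether closure systems can reproduce the main benefit of SVM, namely a capacity that does not depend on the dimension.

The capacity of a closure system is its *Radon number*, the smallest $r$ such that any $r$ elements can be split into two parts with intersecting closures. Indeed, $r-1$ is the size of the largest set on which disjoint closed sets realize all labelings, and this quantity governs the sample complexity of learning [2]. On the unit sphere of $\mathbb R^n$, homogeneous half-spaces with margin $\gamma$ shatter at most $1/\gamma^2$ points. One may therefore hope for a *feature map* into a closure system whose Radon number depends only on $\gamma$, such that every large margin separation becomes a closed set separation. Approximate Radon and Helly theorems do hold independently of the dimension [1], and they yield capacity bounds for margin classes [13]. The question is whether some abstract notion of convexity makes them exact.

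For Euclidean feature spaces the answer is known. Hatami, Hosseini, and Meng [11] derived from the Borsuk–Ulam theorem that their dimension must grow linearly with $n$; see [6] for extensions and [3] for the related question of embedding margin classes into Banach spaces. The arguments in [6,11] use the topology and the half-spaces of the feature space. A closure system need not have either. As we show in Section 3, already for Radon number six there is no bound on the VC dimension of the set families needed to separate disjoint closed sets.

In this work we settle the question for *all* closure systems, finite or infinite, by proving a general *concentration theorem*. Let $\varphi$ be any map from the sphere to a closure system of Radon number at most $r$, and associate with each cap of radius $t$ the closure of its image. If $n$ is at least a constant times $r^8t^{-2}\ln^2(6/t)$, then the closed sets of any $m$ caps, rotated together at random, fail to have a common element with probability at most $m^re^{-ct^2n}$. With a quasi-polynomial instead of a polynomial dependence on $r$, one element belongs to the closed sets of all but an $e^{-ct^2n}$ fraction of the caps.

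For the intervals of the real line, this is Lévy's concentration around the median, the basis of Milman's proof of Dvoretzky's theorem [17]. For continuous maps to $\mathbb R^d$, it follows with sharper bounds from Gromov's waist theorem [9]. Our result shows that the Radon property alone suffices for this form of concentration. The closest results at this level of generality are the weak $\varepsilon$-net and fractional Helly theorems of Moran and Yehudayoff [18] and of Holmsen and Lee [12].

Applied to two antipodal caps, the theorem says that for fixed $\gamma<1$ and Radon number below a constant times $n^{1/8}$, *almost no* separation with margin $\gamma$ remains a closed set separation. This holds even for $\gamma>1/\sqrt2$, where no two points are shattered. To our knowledge, no lower bound growing with $n$ was known for general closure systems. The ordinary convex sets give the upper bound $n+2$, so the required Radon number is polynomial in $n$. We do not determine its exponent.

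Section 2 contains the background on closure systems and random rotations. Section 3 introduces the meeting radius, the quantity on which our proofs are based. The concentration theorems are proved in Section 4 and applied in Section 5. Section 6 lists open problems.

## 2 Preliminaries

We recall the facts we need about closure systems (see, e.g., [21]) and concentration of measure (see, e.g., [16]). We write $[m]=\{1,\dots,m\}$. The letters $c$ and $C$ denote positive absolute constants, which may differ from one statement to another.

**Closure Systems** A *closure system* is a pair $(E,\mathcal C)$, where $\mathcal C\subseteq2^E$ contains $E$ and is closed under arbitrary intersections. The ground set $E$ may be infinite. The members of $\mathcal C$ are the *closed* sets, and the *closure* $\rho(X)$ of $X\subseteq E$ is the smallest closed set containing $X$. Two sets are *separable* if their closures are disjoint. A *half-space* is a closed set with closed complement.

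The system has *Radon number at most* $r$ if for all $p_1,\dots,p_r\in E$, not necessarily distinct, there is a sign vector $\sigma\in\{+,-\}^r$ with

$$\rho(\{p_i:\sigma_i=+\})\cap\rho(\{p_i:\sigma_i=-\})\neq\emptyset\ .\tag{1}$$

We identify signs with $\pm1$ and always assume $r\ge2$. Standard examples are the following (see [18]):

1. (*convex sets in* $\mathbb R^d$) The Radon number is $d+2$.
2. (*subtrees of a tree*) The Radon number is at most $4$.
3. (*subcubes of* $\{0,1\}^d$) The Radon number is $\Theta(\log d)$.
4. (*convex lattice sets in* $\mathbb Z^d$) The Radon number is $O(d2^d)$.

The two parts of the next proposition go back to Levi [15] and Jamison [14], respectively. We include the short proofs.

**Proposition 1.** *Let $(E,\mathcal C)$ have Radon number at most $r$.*

*(i) A finite non-empty family of closed sets has a common element if any $r$ or fewer of its members have one.*

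*(ii) Let $T=r^{\lceil\log_2r\rceil}$. For all $p_1,\dots,p_T\in E$ there is a map $\tau:[T]\to[r]$ such that the sets $\rho(\{p_i:\tau(i)=a\})$, $a\in[r]$, have a common element.*

*Proof.* For (i), suppose that $C_1,\dots,C_m$ is a minimal subfamily with empty intersection. Then $m>r$. For $i\in[r]$, choose $p_i\in\bigcap_{j\ne i}C_j$. Each $C_j$ contains at least one of the two parts in (1), and hence the intersection in (1). This is a contradiction.

For (ii), we show by induction that any $r^j$ elements can be split into $2^j$ classes whose closures have a common element. This is trivial for $j=0$. Given $r^{j+1}$ elements, form $r^j$ groups of size $r$. Split each group as in (1) and represent it by an element of the intersection. Apply the induction hypothesis to the representatives. Then replace each class by two classes, one collecting the positive parts of its groups and the other the negative parts. The closures of both new classes contain the old class, which completes the induction. Finally, take $j=\lceil\log_2r\rceil$ and merge classes until $r$ remain. $\square$

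**Random Rotations** Let $S=S^{n-1}$ be the unit sphere of $\mathbb R^n$ with its uniform probability measure. The *cap* of radius $t$ around $u\in S$ is

$$B(u,t)=\{x\in S:\|x-u\|\le t\}=\{x\in S:\langle u,x\rangle\ge1-t^2/2\}\ .$$

Thus $B(u,\sqrt2)$ is a hemisphere. A set $X\subseteq S$ is an *$\varepsilon$-net* if the caps $B(x,\varepsilon)$, $x\in X$, cover $S$. By the usual volume argument, there is one with at most $(1+2/\varepsilon)^n$ elements.

Throughout, $R$ denotes a uniformly (Haar) distributed element of the rotation group $SO(n)$. Lipschitz constants on $SO(n)$ refer to the operator norm. The following inequality is due to Gromov and Milman [10]; see also [16, Chapter 5].

**Proposition 2.** *There is an absolute constant $c_0>0$ such that for all $n\ge3$, all $1$-Lipschitz functions $f:SO(n)\to\mathbb R$, and all $s\ge0$,*

$$\Pr[f(R)\ge\mathbb Ef+s]\le e^{-c_0ns^2}\ .$$

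Apply this to $\pm f_1,\dots,\pm f_m$ for $1$-Lipschitz functions $f_j$. Taking a union bound and integrating over $s$ gives an absolute constant $C_0\ge1$ with

$$\mathbb E\max_{j\in[m]}|f_j(R)-\mathbb Ef_j|\le C_0\sqrt{\ln(2m)/n}\ .\tag{2}$$

When we say that a property holds with probability at least $\alpha$, we mean that it holds on a Borel set of measure at least $\alpha$. Feature maps need not be measurable.

## 3 Meeting Radii in Closure Systems

A natural approach to our problem would be to replace disjoint closed sets by half-spaces, possibly in a larger system. The next proposition shows that this is impossible in general. It rests on the clique versus independent set problem, which was used in a similar way for partial concept classes in [2].

**Proposition 3.** *For every $d$ there is a finite closure system $(E,\mathcal C)$ of Radon number at most $6$ with the following property. If $\mathcal H\subseteq2^E$ contains, for all disjoint $C_1,C_2\in\mathcal C$, a set $H$ with $C_1\subseteq H\subseteq E\setminus C_2$, then $\mathcal H$ has VC dimension greater than $d$.*

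*Proof.* For a graph with vertex set $V$, let $E=V\cup\{a,b\}$ with two new elements $a,b$. The closed sets are $E$, the sets with at most one element, the sets $Q\cup\{a\}$ for cliques $Q$, and the sets $I\cup\{b\}$ for independent sets $I$. Since $|Q\cap I|\le1$, this is a closure system. The closure of any two distinct elements contains $a$ or $b$. Among three disjoint pairs, two therefore have intersecting closures, so the Radon number is at most $6$.

The family $\mathcal H$ separates every clique from every independent set disjoint from it. By Göös [8], there are graphs for which this requires a number of subsets of $V$ superpolynomial in $|V|$. The claim follows from the Sauer–Shelah lemma. $\square$

We therefore work directly with intersections of closed sets. Fix a closure system $(E,\mathcal C)$ of Radon number at most $r$ and a map $\varphi:S\to E$. For $u\in S$ and $t\ge0$, put

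$$K(u,t)=\rho(\varphi(B(u,t)))\ .$$

The *meeting radius* of a finite non-empty set $W\subseteq S$ is

$$\lambda(W)=\inf\Big\{t\ge0:\bigcap_{w\in W}K(w,t)\ne\emptyset\Big\}\ .$$

It lies in $[0,2]$, and the intersection is non-empty for every $t>\lambda(W)$. Although $\varphi$ is arbitrary, the meeting radius depends continuously on $W$.

**Lemma 4.** *Let $W,W'\subseteq S$ be finite and non-empty.*

*(i) If $W\subseteq B(v,t)$ for some $v\in S$, then $\lambda(W)\le t$.*

*(ii) If each element of $W$ is within distance $\varepsilon$ of an element of $W'$, then $\lambda(W)\le\lambda(W')+\varepsilon$. In particular, $R\mapsto\lambda(RW)$ is $1$-Lipschitz.*

*(iii) $\lambda(W)=\max\{\lambda(U):U\subseteq W,\ 1\le|U|\le r\}$.*

*Proof.* In (i), $\varphi(v)$ belongs to $K(w,t)$ for all $w\in W$. Claim (ii) holds because $\|w-w'\|\le\varepsilon$ implies $K(w',t)\subseteq K(w,t+\varepsilon)$. In (iii), the inequality "$\ge$" is clear. For "$\le$", apply Proposition 1(i) at any radius greater than the maximum. $\square$

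The Radon property gives a second inequality, which compares several rotated copies of $W$.

**Lemma 5.** *Let $W=W^+\cup W^-\subseteq S$ be finite and non-empty, and let $R_\sigma\in SO(n)$ for $\sigma\in\{+,-\}^r$. Define*

$$V_i=\bigcup_{\sigma\in\{+,-\}^r}R_\sigma W^{\sigma_i}\qquad(i\in[r])\ .\tag{3}$$

*Then $\min_\sigma\lambda(R_\sigma W)\le\max_i\lambda(V_i)$.*

*Proof.* Let $t>\max_i\lambda(V_i)$ and choose $p_i\in\bigcap_{v\in V_i}K(v,t)$ for each $i$. Take $\sigma$ as in (1), and let $p$ lie in the intersection in (1).

If $w\in W^+$, then $R_\sigma w\in V_i$ for every $i$ with $\sigma_i=+$. Hence the closed set $K(R_\sigma w,t)$ contains all these $p_i$, and so it contains $p$. If $w\in W^-$, the same argument applies to the indices with $\sigma_i=-$. Thus $\lambda(R_\sigma W)\le t$. $\square$

## 4 The Concentration Theorems

Lemma 5 gives no control over the sign vector $\sigma$ attaining the minimum. After a random rotation this hardly matters, since all copies of $W$ then have nearly the same meeting radius. We will choose the copies so that each $V_i$ lies in a slightly smaller cap than $W$. The sets $V_i$ can be much larger than $W$, but Lemma 4(iii) reduces them to $r$ elements again. The step can therefore be repeated in the same dimension until Lemma 4(i) applies.

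We begin with the choice of the copies, which is a purely Euclidean problem. Put

$$\beta=\Big(1-\frac1{2r^3}\Big)^{1/2}.$$

**Lemma 6.** *Let $n\ge2r+1$, $0<t\le\sqrt2$, $v\in S$, and $W\subseteq B(v,t)$ with $1\le|W|\le r$. There are a partition $W=W^+\cup W^-$, possibly with an empty part, and rotations $R_\sigma$ such that each set $V_i$ in (3) is contained in a cap of radius $\beta t$.*

*Proof.* Put $a=1-t^2/2\ge0$ and $s=\sqrt{1-a^2}$. Write each $w\in W$ as $w=a_wv+y_w$ with $y_w\perp v$, and let $s_w=\|y_w\|$. Then $a_w\ge a$ and $s_w\le s$.

We first find a unit vector $e\perp v$ with

$$|\langle w,e\rangle|\ge s_w/r\quad\text{for all }w\in W\ ,\tag{4}$$

using the sign argument of Bang [4]. If all $y_w$ vanish, any unit vector $e\perp v$ will do. Otherwise, choose signs $\epsilon_w$ maximizing the norm of

$$z=\sum_{w:\,y_w\neq0}\epsilon_wy_w/s_w\ .$$

Changing one sign does not increase $\|z\|$, which gives $\epsilon_w\langle y_w/s_w,z\rangle\ge1$. Hence $0<\|z\|\le r$, and $e=z/\|z\|$ satisfies (4).

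Let $b_w=\langle w,e\rangle$, $W^+=\{w:b_w\ge0\}$, and $W^-=W\setminus W^+$. The span of $W\cup\{v,e\}$ has dimension at most $r+1$. Choose orthonormal vectors $x_1,\dots,x_r$ orthogonal to it and put

$$e_\sigma=\frac1{\sqrt r}\sum_{i=1}^r\sigma_ix_i\ .$$

Let $R_\sigma$ be the rotation by a right angle that takes $e$ to $e_\sigma$ and fixes the orthogonal complement of these two vectors. Then $R_\sigma w=w-b_we+b_we_\sigma$ for $w\in W$. With $\kappa=r^{-3/2}$, every $w\in W^{\sigma_i}$ satisfies

$$\langle R_\sigma w,v\rangle=a_w\ ,\qquad\langle R_\sigma w,x_i\rangle=|b_w|/\sqrt r\ge\kappa s_w\ .\tag{5}$$

We obtain the center of the new cap by tilting $v$ towards $x_i$. Put $q=\kappa^2s^2$ and

$$v_i=\frac{v+\kappa sx_i}{\sqrt{1+q}}\in S\ .$$

We have $2(a_w-a)\ge a_w^2-a^2=s^2-s_w^2\ge s(s-s_w)$. Since $\kappa^2\le1/2$, this implies $a_w+\kappa^2ss_w\ge a+q$. Moreover, $1-a\le s^2\le2(1-a)$, so that $q\ge\kappa^2t^2/2$ and $a+q\le1$. By (5),

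$$\langle R_\sigma w,v_i\rangle\ge\frac{a+q}{\sqrt{1+q}}\ge(a+q)\Big(1-\frac q2\Big)\ge a+\frac q2\ .$$

Therefore $\|R_\sigma w-v_i\|^2\le t^2-q\le\beta^2t^2$ for all $\sigma$ and all $w\in W^{\sigma_i}$. $\square$

For $0<t\le\sqrt2$, define

$$N(r,t)=r^8\,t^{-2}\ln^2(6/t)\ .$$

We will use that $N(r,t)\ge r^8$, $t^2N(r,t)\ge r^8$, and $N(r,t/2)\le9N(r,t)$. We can now prove the main result.

**Theorem 7.** *Let $(E,\mathcal C)$ have Radon number at most $r$, let $0<t\le\sqrt2$, and let $n\ge CN(r,t)$. For every map $\varphi:S^{n-1}\to E$ and every finite non-empty $W\subseteq S^{n-1}$, with probability at least $1-|W|^re^{-ct^2n}$,*

$$\bigcap_{w\in W}\rho\big(\varphi(B(Rw,t))\big)\ne\emptyset\ .$$

*Proof.* For a finite non-empty $U\subseteq S$, let $\Lambda(U)=\mathbb E\lambda(RU)$. For $0<s\le\sqrt2$, let $L(s)$ be the supremum of $\Lambda(U)$ over all $U$ with $1\le|U|\le r$ that lie in a cap of radius $s$. By Lemma 4(i), $L(s)\le s$. We claim that

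$$L(s)\le L(\beta s)+3C_0r/\sqrt n\ .\tag{6}$$

Let $U$ be as in the definition of $L(s)$, and apply Lemma 6 to it. This is possible because $n\ge r^8\ge2r+1$ for $C\ge1$. Let $\mathcal U$ be the family of all non-empty sets of at most $r$ elements contained in one of the resulting sets $V_i$. Every $U'\in\mathcal U$ satisfies $\Lambda(U')\le L(\beta s)$. Since $|V_i|\le r2^r\le4^r$, we have $|\mathcal U|\le r4^{r^2}\le2^{3r^2}$.

Lemma 5, applied to the rotations $RR_\sigma$, and Lemma 4(iii) show that for every $R$,

$$\min_\sigma\lambda(RR_\sigma U)\le\max_{U'\in\mathcal U}\lambda(RU')\ .\tag{7}$$

All meeting radii in (7) are $1$-Lipschitz functions of $R$. Each $RR_\sigma$ is uniformly distributed, so each of the $2^r$ terms on the left has expectation $\Lambda(U)$. By (2), the expectation of the left-hand side is at least $\Lambda(U)-C_0r/\sqrt n$, while that of the right-hand side is at most $L(\beta s)+2C_0r/\sqrt n$. This proves (6).

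Apply (6) $D$ times, starting from $s=\sqrt2$, where

$$D=\lceil4r^3\ln(6/t)\rceil\le5r^3\ln(6/t)\ .$$

Since $\beta^D\le e^{-D/(4r^3)}\le t/6$, we obtain for $C\ge(60C_0)^2$ that

$$L(\sqrt2)\le\sqrt2\,\beta^D+\frac{3C_0rD}{\sqrt n}\le\frac t4+\frac{15C_0r^4\ln(6/t)}{\sqrt n}\le\frac t2\ .$$

As $n>r$, any $r$ vectors are orthogonal to some unit vector, and thus lie in a cap of radius $\sqrt2$. Hence $\Lambda(U)\le t/2$ for *all* $U$ with $1\le|U|\le r$. By Proposition 2,

$$\Pr[\lambda(RU)\ge t]\le e^{-c_0t^2n/4}\ .$$

The set $W$ has at most $|W|^r$ such subsets. A union bound and Lemma 4(iii) give $\lambda(RW)<t$ with the claimed probability. $\square$

The common element in Theorem 7 depends on the rotation. At the price of a quasi-polynomial factor in $r$, it can be fixed in advance, as the median is in Lévy's theorem. The deduction uses an idea from the proof of the colorful and fractional Helly theorems by Holmsen and Lee [12], namely, to assign one non-intersecting tuple to each possible partition.

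**Theorem 8.** *Let $(E,\mathcal C)$ have Radon number at most $r$, let $0<t\le\sqrt2$, and let $n\ge Cr^{\log_2r}N(r,t)$. For every map $\varphi:S^{n-1}\to E$ there is an element $p\in E$ such that a uniformly random $u\in S^{n-1}$ satisfies*

$$p\in\rho\big(\varphi(B(u,t))\big)$$

*with probability at least $1-e^{-ct^2n}$.*

*Proof.* Put $s=t/4$. For $C$ large enough, Theorem 7 applies with radius $s$; let $c_1$ be the constant in its exponent. Partition $S$ into non-empty Borel sets $S_1,\dots,S_m$ of diameter at most $s$, with measures $\mu_1,\dots,\mu_m$. Choose $u_j\in S_j$ and put $K_j=K(u_j,2s)$. Then

$$K(u,s)\subseteq K_j\subseteq K(u,3s)\quad\text{for all }u\in S_j\ .\tag{8}$$

Call a tuple $J\in[m]^r$ *bad* if $K_{J_1}\cap\dots\cap K_{J_r}=\emptyset$. The joint distribution of $r$ independent uniform points of $S$ is unchanged by an independent random rotation. Conditioning on the points and using Theorem 7 and (8), we get

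$$\sum_{J\text{ bad}}\mu_{J_1}\cdots\mu_{J_r}\le\eta\ ,\qquad\text{where }\eta=r^re^{-c_1s^2n}\ .\tag{9}$$

Choose weights $y_J\ge0$ on the bad tuples that maximize $Y=\sum_Jy_J$ subject to

$$\sum_Jy_J\,|\{a:J_a=j\}|\le\mu_j\qquad(j\in[m])\ .\tag{10}$$

Let $F$ be the set of indices $j$ for which (10) is strict. No bad tuple has all its entries in $F$, as otherwise its weight could be increased. We claim that $\sum_{j\in F}\mu_j\ge1/2$.

Suppose not. Summing the left-hand sides of (10) gives $rY>1/2$. Let $T$ be as in Proposition 1(ii). For each of the $M=r^T$ maps $\tau:[T]\to[r]$, draw a bad tuple $J^\tau$ independently, with probabilities $y_J/Y$. By (10), any given entry of $J^\tau$ equals $j$ with probability at most $2r\mu_j$.

For fixed $i\in[T]$, consider the $M$ indices $J^\tau_{\tau(i)}$. They are independent, so by (9), any $r$ of them form a bad tuple with probability at most $(2r)^r\eta$. The probability that this happens for some $i$ and some $r$ distinct maps is at most

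$$TM^r(2r)^r\eta\le\exp(4r^2T-c_1s^2n)<1\ .$$

The last inequality holds for large $C$, because $T\le r^{1+\log_2r}$ and $t^2n\ge Cr^{8+\log_2r}$.

Fix an outcome in which it does not happen. By Proposition 1(i), for each $i$ there is an element $p_i$ lying in $K_{J^\tau_{\tau(i)}}$ for all $\tau$. Take $\tau$ from Proposition 1(ii) for $p_1,\dots,p_T$. For every $a\in[r]$,

$$\rho(\{p_i:\tau(i)=a\})\subseteq K_{J^\tau_a}\ .$$

The sets on the left have a common element, although $J^\tau$ is bad. This contradiction proves the claim.

By Proposition 1(i), the sets $K_j$ with $j\in F$ have a common element $p$. The set $A=\bigcup_{j\in F}S_j$ has measure at least $1/2$. By (8), $p\in K(u,4s)=K(u,t)$ whenever $\operatorname{dist}(u,A)<s$.

Finally, fix $u_0\in S$. The function $f(R)=\operatorname{dist}(Ru_0,A)$ is $1$-Lipschitz and vanishes with probability at least $1/2$. Proposition 2 applied to $-f$ gives $\mathbb Ef\le\sqrt{\ln2/(c_0n)}$, which is at most $s/2$ for large $C$. Applied to $f$, it then gives $\Pr[f(R)\ge s]\le e^{-c_0s^2n/4}$. $\square$

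## 5 Applications

We first return to the question of the introduction. We then turn to three consequences for abstract convexity.

### 5.1 Large Margin Separations

For $X\subseteq S$, $u\in S$, and a margin $\gamma\in(0,1)$, let

$$X_u^+=\{x\in X:\langle u,x\rangle\ge\gamma\}\ ,\qquad X_u^-=\{x\in X:\langle u,x\rangle\le-\gamma\}\ .$$

These are the positive and negative examples that the hyperplane with normal $u$ separates with margin $\gamma$.

**Corollary 9.** *Let $\gamma\in(0,1)$ and $t=\sqrt{2-2\gamma}$, and let $X\subseteq S^{n-1}$ be a finite or infinite $(t/2)$-net. Let $\varphi:X\to E$ be any map into a closure system of Radon number at most $r$.*

*(i) If $n\ge CN(r,t)$, then for a uniformly random $u$, with probability at least $1-e^{-ct^2n}$ the sets $\varphi(X_u^+)$ and $\varphi(X_u^-)$ are not separable.*

*(ii) If these sets are separable for all $u$, then $r\ge c\,\big(t^2n/\ln^2(6/t)\big)^{1/8}$.*

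*Proof.* Choose $\pi:S\to X$ with $\|\pi(x)-x\|\le t/2$ for all $x$. Then $\pi(B(\pm u,t/2))\subseteq X_u^\pm$. Apply Theorem 7 to the map $\varphi\circ\pi$, the radius $t/2$, and a pair $W$ of antipodal points. The factor $|W|^r=2^r$ can be absorbed in the exponent, since $t^2n\ge Cr^8$. This proves (i). Under the assumption of (ii) we therefore have $n<CN(r,t)$, which gives the stated bound. $\square$

For a finite closure system in the situation of (i), the maximum margin algorithm of [20] thus returns "No" on the input $\varphi(X_u^+),\varphi(X_u^-)$ for all but an exponentially small fraction of the directions $u$. This is so for every linkage function, although SVM separate the original examples with margin at least $\gamma$.

*Remark 10.* The condition on $n$ in Theorem 7 has the right form, up to the exponent of $r$ and the logarithmic factor. Let $\varphi$ be an orthogonal projection onto $\mathbb R^d$, $d\le n$, equipped with the ordinary convex sets, so that $r=d+2$. Then $K(u,t)$ and $K(-u,t)$ are disjoint whenever $\|\varphi(u)\|>t$, and $\|\varphi(u)\|$ is typically of order $\sqrt{d/n}$. In this example, the closed sets of typical antipodal caps meet only if $n$ is at least of order $r/t^2$.

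### 5.2 Antipodal Points, Subspaces, and Lipschitz Maps

The antipodal case of Theorem 7 is an analogue of the Borsuk–Ulam theorem. It has a converse, so the assumption on the Radon number cannot be dropped for any closure system.

**Corollary 11.** *For a closure system $(E,\mathcal C)$, the following are equivalent.*

*(i) Its Radon number is finite.*

*(ii) For every $t\in(0,\sqrt2)$ there is an $n$ such that each map $\varphi:S^{n-1}\to E$ has a point $u$ with $K(u,t)\cap K(-u,t)\neq\emptyset$.*

*(iii) The condition in (ii) holds for some $t\in(0,\sqrt2)$.*

*Proof.* Theorem 7 shows that (i) implies (ii), and (ii) trivially implies (iii). Assume (iii) for $t$ and $n$. Choose $\varepsilon>0$ with $t+\varepsilon<\sqrt2$ and an $\varepsilon$-net $x_1,\dots,x_m$ of $S^{n-1}$.

Given $p_1,\dots,p_m\in E$, define $\varphi(x)=p_i$, where $x_i$ is a net point nearest to $x$. Take $u$ as in (iii). The net points assigned to $B(u,t)$ have positive inner product with $u$, and those assigned to $B(-u,t)$ have negative inner product. Hence the signs of the numbers $\langle u,x_i\rangle$, chosen arbitrarily at zero, split $p_1,\dots,p_m$ into two parts with intersecting closures. The Radon number is thus at most $m$. $\square$

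Since Theorem 7 allows exponentially many caps, it also applies to whole subspheres. For Lipschitz maps to the real line, the next statement is Milman's form of Dvoretzky's theorem [17].

**Corollary 12.** *Let $(E,\mathcal C)$ have Radon number at most $r$, let $0<t\le\sqrt2$, and suppose that*

$$n\ge CN(r,t)\quad\text{and}\quad1\le m\le\frac{c\,t^2n}{r\ln(6/t)}\ .$$

*For every map $\varphi:S^{n-1}\to E$, a uniformly random $m$-dimensional subspace $H$ satisfies $\bigcap_{u\in H\cap S}K(u,t)\ne\emptyset$ with probability at least $1-e^{-ct^2n}$.*

*Proof.* Let $W$ be a $(t/2)$-net of the unit sphere of a fixed $m$-dimensional subspace $H_0$, with $|W|\le(6/t)^m$. Put $H=RH_0$. For each $u\in H\cap S$, the set $K(u,t)$ contains $K(Rw,t/2)$ for some $w\in W$. Now apply Theorem 7 with radius $t/2$. We have $|W|^r\le e^{ct^2n}$, so the claim follows if $c$ is small enough. $\square$

If the ground set carries a compatible metric, Theorem 8 becomes a concentration inequality in the usual sense. Such inequalities were proved for particular targets by geometric arguments, for example for Euclidean spaces [9] and real trees [7].

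**Corollary 13.** *Under the assumptions of Theorem 8, let $E$ carry a metric whose closed balls belong to $\mathcal C$. Then for every $1$-Lipschitz map $\varphi:S^{n-1}\to E$ there is a $p\in E$ such that $\varphi(u)$ is within distance $t$ of $p$ with probability at least $1-e^{-ct^2n}$.*

*Proof.* The closed ball of radius $t$ around $\varphi(u)$ contains $\varphi(B(u,t))$, and hence also $K(u,t)$. Apply Theorem 8. $\square$

## 6 Concluding Remarks

We showed that maps from high-dimensional spheres to closure systems of bounded Radon number concentrate, in the sense that the closures of the images of small caps meet. As a consequence, the dimension-free capacity of large margin half-spaces cannot be obtained from the Radon number of any feature space in which they are separated without error. A dimension-free theory for the framework of [20] that includes SVM has to draw on further structure, such as the linkage function.

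Several questions remain open. For a fixed margin, the least Radon number that suffices lies between $\Omega(n^{1/8})$ and $n+2$. It would be interesting to know whether abstract closure systems can save a power of $n$ over Euclidean spaces. We also do not know whether the factor $r^{\log_2r}$ in Theorem 8 is necessary; it enters only through Proposition 1(ii). Finally, Corollary 9 concerns separations without error. For Euclidean feature spaces, randomized maps that may err on a small part of a fixed distribution behave very differently from exact ones [6]. Our argument does not decide whether a deterministic map into a closure system of bounded Radon number can achieve small error on every large margin distribution.
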